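\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,mdframed,enumitem,times}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\MST}{\mathrm{MST}}
\setlist{itemsep=1pt,topsep=3pt}

\title{Data Oblivious Connectivity and Minimum Spanning Forest\\ in Nearly Logarithmic Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The memory accesses of a data-oblivious algorithm reveal only the size of its input. Without this requirement, connected components and minimum spanning forests can be computed in $O(\log n)$ parallel time. The known oblivious algorithms with near-linear work need depth of order $\log^2 n$, because they pay a logarithmic factor to hide each parallel step.

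We give oblivious algorithms for both problems with $O(m\log n)$ work and $O(\log n\log\log n)$ depth, on graphs with $n$ vertices and $m\ge n$ edges. For any constant $\epsilon>0$ we also obtain depth $O(\log n)$ with $O((m+n^{1+\epsilon})\log n)$ work. The algorithms are statistically secure and fail with negligible probability. The bounds hold on an EREW PRAM and in the binary-forking model with test-and-set; we do not optimize cache complexity.

The main tool hides $t$ consecutive steps of exclusive pointer following behind one batch of shuffles, at the price of a factor $2^{O(t)}$ in work. It also shows that a $T$-step exclusive-read, owner-write program on $N$ processors, each with a constant number of words, can be made oblivious in depth $O(T+\log N)$ with polynomial work.
\end{abstract}

\section{Introduction}

A program that runs on encrypted data inside a secure processor still exposes the addresses it touches. A \emph{data-oblivious} algorithm~\cite{GO96} closes this channel by making the distribution of its accesses depend only on the input size. Ramachandran and Shi~\cite{RS21} studied what this protection costs a parallel algorithm. They showed that oblivious sorting and list ranking can match the best known cache-efficient fork-join bounds. For connected components and minimum spanning forest (MSF), they simulate an $O(\log n)$-step PRAM algorithm and sort at every step. The resulting depth is of order $\log^2 n$ even on a PRAM, where $O(\log n)$ suffices without privacy~\cite{CHL01,PR02}.

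Both standard routes to obliviousness meet an obstacle here. The first is to use an oblivious parallel RAM (OPRAM). Chan, Chung and Shi~\cite{CCS17} proved that an OPRAM in the balls-and-bins model loses a factor in depth that is logarithmic in the number of processors. The second is to use a fixed access pattern, as a sorting network does. Depth $D$ would then give Boolean circuits of depth $O(D\log\log n)$ for undirected connectivity, and hence for all of logarithmic space. We know of no such circuits of depth $o(\log^2 n)$.

We show that the second logarithm can be reduced to $\log\log n$, with the work of a single sort of the edges.

\subsection{Our Results}

A probability is \emph{negligible} if it is $n^{-\omega(1)}$. All our algorithms are correct and oblivious up to negligible error, without cryptographic assumptions. Their depth bounds hold both as time on an EREW PRAM and as span in the binary-forking model with test-and-set~\cite{BFGS20}.

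\paragraph{Connectivity and minimum spanning forest.}
The input is an array of $m$ edges on $n$ vertices, with one-word weights. The sizes $n$ and $m$ are public. We assume $n\le m\le n^2$, padding with loops if $m<n$.

\begin{theorem}\label{thm:main}
The minimum spanning forest, connected components and biconnected components of a graph can be computed obliviously, with negligible error, on an EREW PRAM or in the binary-forking model with test-and-set, with either of the following bounds:
\begin{enumerate}[label=(\roman*)]
\item $O(m\log n)$ work and $O(\log n\log\log n)$ depth;
\item $O((m+n^{1+\epsilon})\log n)$ work and $O(\log n)$ depth, for any constant $\epsilon\in(0,1)$.
\end{enumerate}
\end{theorem}

Depth $\Omega(\log n)$ is necessary on an EREW PRAM even without privacy, since it is necessary for OR~\cite{DKR94}. Table~\ref{tab:compare} lists the best earlier bounds known to us. In the sequential setting, Goodrich and Simons~\cite{GS14} compute an MSF obliviously at the cost of $O(\log n/\log\log n)$ sorts on general sparse graphs, and of $O(1)$ sorts when $m\ge n^{1+\epsilon}$ or the graph is from a minor-closed family.

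The algorithms of~\cite{RS21} are cache-efficient and synchronize only through nested joins. We claim neither property. We also leave open whether depth $O(\log n)$ is possible with $O(m\log n)$ work on sparse graphs.

\begin{table}[t]
\centering
\caption{\textbf{Oblivious connected components and MSF.} BF is the binary-forking model with test-and-set.}\label{tab:compare}
\smallskip
{\small
\begin{tabular}{l|cc|ll}
\toprule
Algorithm & work & depth & security & model\\
\midrule
\cite{RS21} & $O(m\log^2 n)$ & $O(\log^2 n\log\log n)$ & statistical & fork-join\\
\cite{RS21} with \cite{AKS83} & $O(m\log^2 n)$ & $O(\log^2 n)$ & statistical & PRAM\\
\cite{PR02} with \cite{AKL22} & $O(m\log n)$ & $O(\log^2 n)$ & computational & CRCW\\
\midrule
Theorem~\ref{thm:main}(i) & $O(m\log n)$ & $O(\log n\log\log n)$ & statistical & EREW, BF\\
Theorem~\ref{thm:main}(ii) & $O((m+n^{1+\epsilon})\log n)$ & $O(\log n)$ & statistical & EREW, BF\\
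\bottomrule
\end{tabular}}
\end{table}

\paragraph{Simulation with constant overhead in depth.}
An \emph{EROW program} (exclusive read, owner write; compare~\cite{DR00}) has $N$ deterministic processors, each with a state of $O(1)$ words. In a step, each processor may name one processor and read its state, and no processor is named twice. Each processor then updates its own state. Naming and updating take $O(1)$ word operations. It is a \emph{pointer program} if processor names are only copied, compared and followed, and are never produced by arithmetic.

\begin{theorem}\label{thm:erow}
An EROW program that runs for a public number $T\le N^{O(1)}$ of steps can be simulated obliviously, with error negligible in $N$,
\begin{enumerate}[label=(\roman*)]
\item in depth $O(T+\log N)$ and work $O(N^{2+\epsilon}T)$, for any constant $\epsilon>0$;
\item if it is a pointer program, in depth $O(\lceil T/t\rceil\log N)$ and work $2^{O(t)}NT\log N$, for any integer $1\le t\le\log N$.
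\end{enumerate}
\end{theorem}

This does not contradict~\cite{CCS17}. An OPRAM answers batches of requests from processors that it does not control. Our simulation is given the program, and runs many copies of each processor in secret places.

\paragraph{Techniques and their sources.}
Distinct pointers can be followed in the open if the array they point into has been freshly and secretly shuffled. The idea of shuffling first and then working in the open underlies oblivious sorting in~\cite{ACN20} and list ranking in~\cite{RS21}. A general program uses each array several times, and so seems to need a shuffle after every step. We instead recompute each array once per use. Every pointer is then followed in at most one place, so it can be translated in advance. All shuffles move to the inputs, where they run in parallel. The security argument resembles Kilian's randomization of products of permutations~\cite{Kil88}. The exponential cost in the depth is familiar from information-theoretic garbling of formulas~\cite{IK02}.

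To afford this cost, we show that $O(\log k)$ steps, each following a permutation, reduce the number of vertices by a factor of about $k$. This part adapts the pipelined MSF algorithm of Chong, Han and Lam~\cite{CHL01}; the concurrent threads, truncated lists and thresholds are their ideas. The vertices already removed pay for the $k^{O(1)}$ overhead. Thus $k$ grows doubly exponentially, as for instance in~\cite{ASS18}. Finally, we reduce the work with the sampling lemma of Karger, Klein and Tarjan~\cite{KKT95}, in a truncated recursion in the spirit of~\cite{CKT96}.

\paragraph{Road-map.}
Section~\ref{sec:link} presents the main tool, \textsc{Link-Eval}. Section~\ref{sec:grow} gives the program to which we apply it. Sections~\ref{sec:basic} and~\ref{sec:work} compute minimum spanning trees. Section~\ref{sec:erow} proves Theorem~\ref{thm:erow}, and Section~\ref{sec:app} completes the proof of Theorem~\ref{thm:main}. The appendices treat binary forking and the building blocks.

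\subsection{Computation Model}

Words have $\Theta(\log n)$ bits. Arithmetic, comparison and drawing a random word take unit time. We write $[N]=\{0,\dots,N-1\}$ and take logarithms to base $2$. Every array has a public length, polynomial in $n$, and is padded with fillers.

We describe algorithms as \emph{open circuits}. An open circuit is a fixed acyclic network of word operations with constant fan-in and fan-out, together with \emph{open reads}. An open read takes an array $X$ and an array $R$ of distinct indices into $X$, and sets $Y[i]=X[R[i]]$ for all $i$. We say that $R$ is \emph{opened}. The work is the number of values computed. The depth is the length of the longest dependence chain, where $Y[i]$ depends on $R[i]$ and on all of $X$.

The wiring depends only on the public sizes. As is usual for sorting networks, we do not charge for generating it. Evaluating the circuit level by level gives an EREW algorithm with the same asymptotic work and depth. Appendix~\ref{app:fork} does the same for binary forking.

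\subsection{Data Oblivious Open Circuits}\label{sec:obl}

\begin{definition}[Following \cite{RS21}]
An algorithm \emph{obliviously computes} $f$ if there is a simulator, given only the public sizes, with the following property. For every input $I$, the pair (output, access pattern) is at negligible statistical distance from the pair ($f(I)$, simulator's output).
\end{definition}

The access pattern of an open circuit is determined by its opened arrays, so it suffices to simulate those. We use polynomially many secret random permutations and analyze them as exactly uniform. Appendix~\ref{app:blocks} generates one on $[N]$, with negligible error, in $O(N\log n)$ work and $O(\log n)$ depth and without opening anything.

A \emph{round of size $N$} is an open circuit with $O(N\log n)$ work and $O(\log n)$ depth that computes a deterministic function, and whose opened arrays have the same joint distribution on all valid inputs. Each round uses fresh coins, so any fixed sequence of rounds is oblivious. A constant number of rounds is again a round. Appendix~\ref{app:blocks} proves the following lemma.

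\begin{lemma}\label{lem:blocks}
Each of the following takes one round of size $N$.
\begin{enumerate}[label=(\alph*)]
\item Sorting, segmented prefix computations, and send-receive (looking up $N$ keys in a table of $N$ key-value pairs).
\item Answering $N$ range maximum queries on an array of length $N$.
\item For a single tree with at most $N$ vertices and a given root: computing parents, depths, preorder numbers and subtree sizes; finding the heaviest edge on each of $N$ paths; and, given a set of marked edges, labeling each vertex by the top vertex of its component after these edges are deleted.
\end{enumerate}
\end{lemma}

Part (c) needs a single tree. On a forest, the method would leak the sizes of the trees.

\section{\textsc{Link-Eval}}\label{sec:link}

In a \emph{link circuit}, each wire carries a vector of words of public length. Each wire is declared to be either \emph{data} or a \emph{link}. Inputs may be of either kind, outputs are data, and fan-out is unrestricted. There are three kinds of gates.
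\begin{itemize}
\item A \emph{map} applies a word operation coordinatewise to at most three data vectors of equal length. Its result is data.
\item A \emph{select} takes a data vector $c$ and links $P,Q$ of the same length. It returns the link whose entry $x$ is $P(x)$ if $c(x)\ne0$, and $Q(x)$ otherwise.
\item A \emph{fetch} takes a link $P$, its \emph{index}, and a vector $X$, its \emph{source}. It returns $X\circ P$, which is of the same kind as $X$.
\end{itemize}
An input is \emph{legal} if the index of every fetch is an injection into the coordinates of its source. For example, if the input link $P$ is a permutation, each of its powers $P^j$ with $j\le2^g$ can be computed in depth $g$.

\begin{mdframed}
\begin{center}\textsc{Link-Eval}\end{center}
\begin{enumerate}[leftmargin=5mm]
\item Unfold each output into a formula, by duplicating gates until every node has one consumer.
\item For each fetch node $\gamma$, draw an independent secret permutation $\pi_\gamma$ of the coordinates of its source.
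\item Assign to each node a permutation of its coordinates, its \emph{frame}. A root has the identity frame. The source child of a fetch node $\gamma$ has frame $\pi_\gamma$. Every other child has the frame of its parent.
\item Assign to each link node a \emph{target}: the first fetch node that the path from it to the root enters through the index argument.
\item The \emph{encoding} of a node with value $X$ and frame $\varphi$ is the array $\widehat X$ with
\[
\widehat X[\varphi(x)]=\begin{cases}X(x)&\text{for data,}\\ \pi_\gamma(X(x))&\text{for a link with target $\gamma$.}\end{cases}
\]
Link entries outside the domain of $\pi_\gamma$ may be encoded arbitrarily. Encode all leaves in parallel, using send-receive and sorting.
\item Evaluate the formula bottom-up. Apply maps and selects position by position. At a fetch with index $P$ and source $X$, perform the open read $\widehat Y[i]=\widehat X[\widehat P[i]]$.
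\end{enumerate}
\end{mdframed}

\paragraph{Correctness.}
Targets exist, because the root is data and a link remains a link on its way up until it is used as an index. Which permutations serve as the frame and target of a node depends only on the circuit.

We check by induction that step 6 produces the encoding of every node. The children of a map or select share its frame, and the link children of a select share its target, so these cases are immediate. Let $\gamma$ be a fetch with frame $\varphi$. Its index $P$ has frame $\varphi$ and target $\gamma$, so $\widehat P[\varphi(x)]=\pi_\gamma(P(x))$. Its source $X$ has frame $\pi_\gamma$, so this is exactly the position where $X(P(x))$ is stored. If $X$ is a link, then $X$ and $X\circ P$ have the same target, so the stored word needs no translation. Since the roots have the identity frame, their encodings are the outputs.

\paragraph{Obliviousness.}
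Fix a legal input. The array opened at a fetch node $\gamma$ with frame $\varphi_\gamma$ and index $P_\gamma$ is
\[
R_\gamma=\pi_\gamma\circ P_\gamma\circ\varphi_\gamma^{-1}.
\]
The injection $P_\gamma$ is determined by the input. The frame $\varphi_\gamma$ is the identity or $\pi_\delta$ for a proper ancestor $\delta$ of $\gamma$. Order the fetch nodes with ancestors first, and condition on $\pi_\delta$ for all $\delta$ before $\gamma$. This fixes all earlier arrays $R_\delta$ and the injection $P_\gamma\circ\varphi_\gamma^{-1}$, while $\pi_\gamma$ remains uniform. Hence $R_\gamma$ is a uniformly random injection. The opened arrays are therefore independent uniform injections, whatever the input.

\paragraph{Performance analysis.}
A circuit of depth $t$ unfolds to $O(3^t)$ nodes per output. Copying the inputs and permutations to the leaves takes depth $O(t)$. Each leaf needs $O(1)$ sorts. Each inner node takes linear work and constant depth. We have proved the following.

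\begin{theorem}\label{thm:link}
A link circuit of depth $t=O(\log n)$, with $O(1)$ outputs and vectors of length at most $N$, can be evaluated on legal inputs in one round of size $3^tN$.
\end{theorem}

\section{\textsc{Grow-Forest}}\label{sec:grow}

Let $G=(V,E)$ be a connected simple graph with distinct weights $w$ and minimum spanning tree $T$. We construct a link circuit of depth $O(h)$ that finds a subforest of $T$ whose components have at least $\min(2^h,|V|)$ vertices. We follow the plan of~\cite{CHL01}, but every memory access must now follow a permutation, so we give a complete construction and proof.

A \emph{dart} $x$ is an edge directed from a tail to a head, and $\bar x$ is its reverse. A \emph{state of width $g$} is a family of disjoint vertex sets, called \emph{clusters}, which need not cover $V$. Each cluster $S$ has a threshold $\tau(S)$ and a list $L(S)$ of at most $2^g$ darts. The darts in the lists are \emph{live}. We require:
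\begin{enumerate}[label=(P\arabic*),leftmargin=12mm]
\item Every cluster is connected in $T$.
\item Every dart of $L(S)$ leaves $S$ and is lighter than $\tau(S)$.
\item Every dart of $T$ that leaves $S$ and is lighter than $\tau(S)$ is in $L(S)$.
\item If a live dart $x$ has its head in a cluster $S'$ and $w(x)<\tau(S')$, then $\bar x$ is live.
\end{enumerate}
The lightest edge leaving any vertex set belongs to $T$. So by (P2) and (P3), the lightest dart of a nonempty list $L(S)$ is the lightest edge leaving $S$, and it belongs to $T$.

\begin{mdframed}
\begin{center}$\textsc{Merge}(F,g,g')$\end{center}
\textbf{Input:} a state of width $g$ and a set $F\subseteq T$. \textbf{Output:} a state of width $g'$.
\begin{enumerate}[leftmargin=5mm]
\item An edge of $F$ is \emph{joining} if both its darts are live. The joining edges connect the clusters into \emph{groups}.
\item Discard every group with more than $4^g$ live darts. The union of each remaining group is a new cluster $S$. Its \emph{pool} is the union of the old lists, and $\tau_0(S)$ is the least of the old thresholds.
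\item A pool dart is \emph{paired} if its reverse is also in a pool. A paired dart is \emph{useless} if its reverse is in the same pool, or if a lighter paired dart runs between the same two new clusters.
\item The \emph{candidates} of $S$ are the darts of its pool that are not useless and are lighter than $\tau_0(S)$. Let $L(S)$ hold the $2^{g'}$ lightest candidates, or all if there are fewer. Let $\tau(S)$ be the weight of the next candidate, or $\tau_0(S)$ if there is none.
\end{enumerate}
\begin{center}$\textsc{Grow-Forest}(h)$\end{center}
Let $F_0=\emptyset$. For $b=1,\dots,h$, \emph{thread} $b$ computes $F_b$ as follows.
\begin{enumerate}[leftmargin=5mm]
\item Make each vertex a cluster. Its list holds its $2^b$ lightest darts, and its threshold is the weight of the next one, or $\infty$ if there is none. Set $g=b$.
\item While $g>1$: let $g'=\lceil g/2\rceil$, run $\textsc{Merge}(F_{b-g'},g,g')$, and set $g=g'$.
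\item Let $F_b$ be $F_{b-1}$ together with the lightest edge of each nonempty list.
\end{enumerate}
\end{mdframed}

\subsection{Correctness}

\begin{lemma}\label{lem:sound}
Properties (P1)--(P4) always hold, and $F_b\subseteq T$ for all $b$.
\end{lemma}
\begin{proof}
The properties hold initially, and they imply that the last step of a thread adds only edges of $T$. It remains to show that \textsc{Merge} preserves them. Property (P1) is clear. Note that $x$ is useless if and only if $\bar x$ is, and that the new $L(S)$ consists of all candidates lighter than the new $\tau(S)\le\tau_0(S)$.

(P2). Let $x$ be a dart in the pool of $S$ that is lighter than $\tau_0(S)$ and has its head in $S$. By the old (P4), $\bar x$ is in the same pool, so $x$ is useless. Thus every candidate leaves $S$.

(P3). Let $x$ be a dart of $T$ that leaves $S$ and is lighter than $\tau(S)$. By the old (P3), it is in the pool. Its reverse is not in the same pool. A lighter edge between the same two subtrees of $T$ would contradict the minimality of $T$. So $x$ is a candidate and is kept.

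(P4). Let $x$ be kept, with head in a new cluster $S'$ and $w(x)<\tau(S')$. By the old (P4), $\bar x$ is in the pool of $S'$. It is not useless, because $x$ is not. So it is kept.
\end{proof}

\begin{lemma}\label{lem:large}
Every component of $(V,F_b)$ has at least $\min(2^b,|V|)$ vertices.
\end{lemma}
\begin{proof}
We use induction on $b$; the case $b=0$ is trivial. Let $Z\ne V$ be a component of $F_{b-1}$ with $|Z|<2^b$. Let $e$ be the lightest edge leaving $Z$, and put $\omega=w(e)$. It suffices to show that $e\in F_b$, since $e$ joins two components that each have at least $2^{b-1}$ vertices.

For $1\le g\le b$, the set $Z$ is a union of components of $F_{b-g}$. Each has at least $2^{b-g}$ vertices, so there are at most $2^g-1$ of them. Hence
\begin{equation}\label{eq:few}
\text{$Z$ contains at most $2^g-2$ edges of $T\setminus F_{b-g}$.}
\end{equation}
We claim that the state of width $g$ in thread $b$ has the following three properties.
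\begin{enumerate}[label=(Z\arabic*),leftmargin=12mm]
\item $Z$ is a union of clusters.
\item Every edge of $F_{b-g}$ in $Z$ that is lighter than $\omega$ lies inside a cluster.
\item Every cluster in $Z$ has threshold greater than $\omega$.
\end{enumerate}
Initially only (Z3) needs proof. A vertex of $Z$ has at most $|Z|<2^b$ edges of weight at most $\omega$, since $G$ is simple and all such edges except $e$ stay in $Z$. Now consider the merge from width $g$ to width $g'$.

(Z1). Joining edges belong to $F_{b-1}$, so no group crosses the boundary of $Z$. No edge of $F_{b-g}$ is joining. For $g=b$ this set is empty. For $g<b$, such an edge would have been joining in the previous merge as well, which would have removed its darts. By~\eqref{eq:few}, a group in $Z$ therefore has fewer than $2^g$ clusters. It has at most $4^g$ live darts and is not discarded.

(Z2). Take an edge of $F_{b-g'}$ in $Z$ that is lighter than $\omega$ and runs between two old clusters. By the old (Z3) and (P3), both its darts are live, so it is joining.

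(Z3). Let $S\subseteq Z$ be a new cluster. We have $\tau_0(S)>\omega$, so it suffices to show that $S$ has at most $2^{g'}$ candidates of weight at most $\omega$. A candidate $x$ lighter than $\omega$ has its head in $Z$. It is paired, by the old (Z3) and (P4) and because no group in $Z$ is discarded. Distinct candidates of this kind therefore lead to distinct new clusters other than $S$.

The path in $T$ between the ends of such an $x$ lies in $Z$, and all its edges have weight at most $w(x)<\omega$. Thus each of these clusters is reached from $S$ by edges of $T$ in $Z$ that are lighter than $\omega$ and run between different new clusters. By the new (Z2), none of those edges is in $F_{b-g'}$. By~\eqref{eq:few}, there are at most $2^{g'}-2$ of them, and hence at most that many clusters are reached. Allowing one more candidate for $e$ proves (Z3).

Finally, consider the state of width $1$, and let $S\subseteq Z$ be the cluster that $e$ leaves. By (Z3) and (P3), $e$ is in $L(S)$. Suppose the lightest edge of $L(S)$ were lighter than $e$. It would be an edge of $T$ with both ends in $Z$, and hence an edge of $F_{b-1}$. This contradicts (Z2). So $e\in F_b$.
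\end{proof}

\subsection{The Link Circuit}

Suppose $V\subseteq[n_0]$. All vectors have length $n_02^h$. Each vertex owns $2^h$ coordinates, which hold its lightest darts and are otherwise empty. The input link $\iota$ sends a dart to its reverse when both have coordinates, and fixes every other coordinate. The identity link, the weights, the coordinate numbers and any constants are also inputs. A set $F_b$ is represented by a flag on each of its darts that has a coordinate.

A state is represented by a live bit, a copy of its cluster's threshold at each live dart, and a link $\phi$. This link is a permutation that has each nonempty list as a cycle and fixes all other coordinates. A cluster with an empty list never changes and needs no representation. The initial states of the $h$ threads are inputs. From an array of $\mu$ edges, all inputs are built by sorting and send-receive in one round of size $\mu+hn_02^h$.

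\paragraph{One merge.}
Each dart fetches the live bit of its reverse through $\iota$ and decides whether its edge is joining. A fetch and a select then compute
\[
\psi(x)=\begin{cases}\phi(\iota(x))&\text{if the edge of $x$ is joining,}\\ \phi(x)&\text{otherwise.}\end{cases}
\]
Thus $\psi$ is $\phi$ composed with one transposition per joining edge. By (P1) and (P2), the joining edges form a forest on the clusters. Each transposition therefore unites two different cycles, and the live darts of each group form one cycle of the permutation $\psi$.

Compute $\psi^j$ for all $j\le4^g$, in depth $2g$. Fetch the coordinate numbers, weights and thresholds through all these links. The group of $x$ survives exactly when $\psi^j(x)=x$ for some $1\le j\le4^g$. In that case $x$ sees its whole pool. It computes $\tau_0$ and names the pool by its least coordinate. It then fetches the pool name of its reverse, if any, through $\iota$, and fetches these names through all the $\psi^j$.

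Now $x$ has all the data needed to carry out steps 3 and 4 for its entire pool. Comparing all pairs and counting takes maps of depth $O(g)$. If $x$ is kept, its new $\phi(x)$ is $\psi^j(x)$ for the least $j\ge1$ such that $\psi^j(x)$ is kept. Otherwise it is $x$. A tree of selects of depth $O(g)$ computes this link, which is again a permutation of the required form. Every index we have used is a permutation, so the input is legal.

\paragraph{Depth.}
Since $g\le2g'$, there is a constant $\alpha$ such that a merge into width $g'$ has depth at most $\alpha g'$. We may assume that the last step of a thread has depth at most $\alpha$: it compares at most two darts per list and passes a flag through $\iota$.

Let $D_b$ be the depth of the wire $F_b$. A path that enters thread $b$ from $F_{b-g}$ passes at most through the merges into widths $g,\lceil g/2\rceil,\dots,1$ and the last step. These widths shrink by a factor of at least $3/2$ each time, so their sum is at most $3g$. Paths from the initial state are covered by $g=b$. Hence
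\[
D_b\le\max_{1\le g\le b}\,(D_{b-g}+4\alpha g),\qquad D_0=0,
\]
which gives $D_b\le4\alpha b$. With Theorem~\ref{thm:link} and Lemmas~\ref{lem:sound} and~\ref{lem:large}, we obtain the following.

\begin{lemma}\label{lem:grow}
For $h=O(\log n)$, one round of size $\mu+n_02^{O(h)}$ finds a set $F\subseteq T$ such that every component of $(V,F)$ has at least $\min(2^h,|V|)$ vertices.
\end{lemma}

\section{\textsc{Basic-MST}}\label{sec:basic}

Let $G$ be a connected multigraph with distinct weights, at most $n_0$ vertices and at most $\mu\ge n_0$ edges. We would like to alternate \textsc{Grow-Forest} with contraction. However, $F$ is an unrooted forest, to which Lemma~\ref{lem:blocks}(c) does not apply. We therefore contract it only in part, by cutting its Euler tours into few pieces.

We maintain a set $K$ of \emph{selected} edges, initially empty. Before phase $i$, every vertex has a \emph{name} in $[n_i]$, where $n_i$ is public. The initial names are distinct. We stop when $n_i=1$ and return $K$. The constant $C\ge1$ is fixed below.

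\begin{mdframed}
\begin{center}Phase $i$ of \textsc{Basic-MST}\end{center}
Let $\rho_i=\log(\mu/n_i)$, $h=\max(2,\lfloor\rho_i/C\rfloor)$ and $k=2^h$.
\begin{enumerate}[leftmargin=5mm]
\item Form $G_i$ from $G$ by identifying vertices with the same name and making the selected edges lighter than all others. Remove loops, and keep only the lightest of any parallel edges.
\item Apply Lemma~\ref{lem:grow} to $G_i$, and add the resulting forest $F$ to $K$.
\item By sorting, compute the successor and predecessor of each dart of $F$ on the Euler tour of its tree. Call a dart a \emph{cut point} if it has the least index among the darts within distance $k$ on its tour.
\item Cut the tours just before each cut point. Label each dart by the cut point that begins its piece.
\item Rename each vertex of $G_i$ by the rank, among all cut points, of the label of its first dart in $F$. If $G_i$ has a single vertex, name it $0$. Set $n_{i+1}=\max(1,\lfloor2n_i/k\rfloor)$.
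\end{enumerate}
\end{mdframed}

\paragraph{Correctness.}
Every tour has a cut point, and distinct cut points on a tour are more than $k$ apart. If $G_i$ has at least $k$ vertices, every tour has length at least $2(k-1)\ge k$. The tours have total length less than $2n_i$, so there are at most $2n_i/k$ cut points. Otherwise $F$ is a single tree, its tour is shorter than $2k$, and there is at most one cut point. In both cases the new names lie in $[n_{i+1}]$.

We maintain the invariant that $K\subseteq\MST(G)$ and that vertices with the same name are connected in $K$. Assume it before phase $i$, and run Kruskal's algorithm on $G_i$. Once the selected edges have been processed, its components correspond exactly to those of $K$ in $G$. So the unselected edges of $\MST(G_i)$ are those of $\MST(G)\setminus K$, and step 2 keeps $K\subseteq\MST(G)$. Vertices that receive the same new name lie in the same tree of $F$, so the invariant is preserved. At the end $K$ is connected and spanning, and hence equals $\MST(G)$.

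\paragraph{Performance analysis.}
The cut points are found by a link circuit of depth $O(h)$ on vectors of length $2n_i$. It fetches indices through powers of the successor and predecessor permutations, with fillers as fixed points. For step 4, regard each piece as a path and attach its cut point to a new root by a marked edge. This gives a single tree, so Lemma~\ref{lem:blocks}(c) applies. The remaining steps use Lemma~\ref{lem:blocks}(a).

Thus there is an absolute constant $C$ for which a phase is a round of size $\mu+n_i2^{Ch}$. By the choice of $h$, this is $O(\mu)$. Unless $n_{i+1}=1$, we have
\[
\rho_{i+1}-\rho_i\ \ge\ h-1\ \ge\ \max(1,\rho_i/C-2)\ \ge\ \frac{\rho_i+1}{4C}.
\]
So $\rho_i+1$ grows geometrically, and it never exceeds $\log(2\mu)$.

\begin{theorem}\label{thm:basic}
\textsc{Basic-MST} computes $\MST(G)$ in $O\bigl(1+\log\frac{\log(2\mu)}{\log(2\mu/n_0)}\bigr)$ rounds of size $\mu$. In particular, it uses $O(\log\log n)$ rounds.
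\end{theorem}

\section{Reducing the Work}\label{sec:work}

On sparse graphs, \textsc{Basic-MST} does $O(m\log n\log\log n)$ work. We remove the last factor by sampling. An edge is \emph{$F$-heavy}, for a forest $F$, if its ends are joined in $F$ by a path of strictly lighter edges. In particular, loops are heavy. We use the sampling lemma of~\cite{KKT95} in its negative binomial form.

\begin{fact}[\cite{KKT95}]\label{fact:kkt}
In a graph with at most $\nu$ vertices and distinct weights, sample each edge independently with probability $p$, and let $F$ be the MSF of the sample. The number of edges that are not $F$-heavy is stochastically dominated by the number of tosses of a $p$-biased coin needed to get $\nu$ heads. Hence it exceeds $2\nu/p$ with probability at most $e^{-\nu/4}$.
\end{fact}

The usual sampling recursion makes two calls in sequence. Running \textsc{Basic-MST} at all its leaves would multiply the depth by the number of leaves. Instead, we let a leaf cheat by adding light edges to its graph. Each call then returns the exact minimum spanning tree of a slightly larger graph.

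\subsection{\textsc{Relaxed-MST}}

A \emph{light path} on a vertex set is a path of new edges through it, with distinct weights below all weights used so far. A \emph{heavy path} has weights above all those used so far. The weights come from a public counter.

In a \emph{Bor\r{u}vka step} on a connected graph with at least two vertices, each vertex picks its lightest non-loop edge. The picked edges form a forest $B$. In each of its trees exactly one edge is picked twice, and we call the smaller end of this edge the \emph{leader}. We contract each tree into its leader, which at least halves the number of vertices. This takes one round: attach the leaders to a new root by marked edges and use Lemma~\ref{lem:blocks}(c). On a single vertex, the step does nothing.

Every edge of $B$ is the lightest edge of some vertex that is not a leader. It remains so if we add any set $A$ of new edges between leaders. Therefore
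\begin{equation}\label{eq:lift}
\MST(G+A)=B\cup\MST(G/B+A).
\end{equation}
By induction, the same holds for several steps if $A$ joins only leaders of the last step.

\begin{mdframed}
\begin{center}$\textsc{Relaxed-MST}(G,\mu,d)$\end{center}
\textbf{Input:} a connected multigraph $G$ with at most $\mu$ edges.\\
\textbf{Output:} a set $A$ of new edges on $V(G)$, and the tree $\MST(G+A)$.

\smallskip\noindent
If $d=0$, let $A$ be a light path on $V(G)$ and return $(A,A)$. Otherwise:
\begin{enumerate}[leftmargin=5mm]
\item Run $11$ Bor\r{u}vka steps. Let $B$ be the picked edges and $G_1$ the contracted graph.
\item Sample each edge of $G_1$ with probability $1/32$. Add a heavy path on $V(G_1)$ to the sample, giving $H$. Let $(A_1,T_1)=\textsc{Relaxed-MST}(H,\mu/8,d-1)$.
\item Let $G_2$ consist of the edges of $G_1+A_1$ that are not $T_1$-heavy.\\ Let $(A_2,T_2)=\textsc{Relaxed-MST}(G_2,\mu/8,d-1)$.
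\item Return $(A_1\cup A_2,\ B\cup T_2)$.
\end{enumerate}
If $H$ or $G_2$ has more than $\mu/8$ edges, abort.
\end{mdframed}

\paragraph{Correctness.}
The graph $H$ is connected, so $T_1$ is a single tree spanning $V(G_1)$. By Lemma~\ref{lem:blocks}(c), the filtering in step 3 takes one round. Every edge of $G_1+A_1$ is lighter than the heavy path of step 2. So the path in $T_1$ that makes an edge $T_1$-heavy avoids the heavy path, and the edge is the heaviest on a cycle of $G_1+A_1$. It follows that $G_2$ is connected and $T_2=\MST(G_1+A_1+A_2)$. Equation~\eqref{eq:lift} completes the induction.

There are $2^d$ leaves, and each adds at most $\mu/8^d$ edges. Hence $|A|\le\mu/4^d$.

\paragraph{Overflow analysis.}
For $\mu\ge2^{10}$, the graph $G_1$ has at most $\nu=\mu/2^{10}$ vertices. By a Chernoff bound, $H$ has at most $\mu/16+\nu<\mu/8$ edges, except with probability $e^{-\Omega(\mu)}$.

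Suppose an edge of $G_1$ is heavy for the MSF of the sample. Its ends are then joined by lighter edges in $H+A_1$, so it is also $T_1$-heavy. This holds however $A_1$ depends on the sample. By Fact~\ref{fact:kkt}, at most $64\nu$ edges of $G_1$ enter $G_2$, except with probability $e^{-\Omega(\mu)}$. An edge of $A_1$ enters $G_2$ only if it is in $T_1$. So $G_2$ has at most $65\nu<\mu/8$ edges.

\subsection{The Complete Algorithm}

Let $G$ be connected, with $n$ vertices and $m$ edges, where $m\ge n$ is padded to a power of two. Choose $d$ so that $\ell=2^d=\Theta(\log\log n)$.
\begin{enumerate}
\item Run $\textsc{Relaxed-MST}(G,m,d)$, obtaining $(A,T')$. The forest $T'\setminus A$ is contained in $\MST(G)$, and it has at most $|A|+1\le2m/\ell^2$ components. Contract them, by applying Lemma~\ref{lem:blocks}(c) to $T'$ with the edges of $A$ marked. Call the result $G'$.
\item Sample each edge of $G'$ with probability $1/\ell$ and add a heavy path. Compute the minimum spanning tree $T''$ of this graph with \textsc{Basic-MST}.
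\item Remove the $T''$-heavy edges from $G'$, and run \textsc{Basic-MST} on the rest. Return its result together with $T'\setminus A$.
\end{enumerate}
As before, step 3 removes no edge of $\MST(G')$, so the result is $\MST(G)$. By a Chernoff bound and Fact~\ref{fact:kkt}, both inputs to \textsc{Basic-MST} have at most $4m/\ell$ edges, except with probability $e^{-\Omega(m/\ell^2)}$. We pad them to this size and abort on overflow.

\paragraph{Performance and obliviousness.}
Step 1 makes fewer than $2\ell$ recursive calls, each with $O(1)$ rounds of its own. Their total size is $O(\sum_j2^jm/8^j)=O(m)$. Steps 2 and 3 use $O(1)$ rounds of size $m$ and $O(\log\log n)$ rounds of size $m/\ell$.

Every recursive call has $\mu\ge m/\ell^3$, so the probability of any abort is negligible. Fix sampling coins for which no abort occurs. The algorithm is then a fixed sequence of rounds on valid inputs. The distribution of its opened arrays depends neither on the graph nor on these coins. We obtain the following.

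\begin{theorem}\label{thm:work}
The minimum spanning tree of a connected graph can be computed obliviously, with negligible error, in $O(m\log n)$ work and $O(\log n\log\log n)$ depth.
\end{theorem}

\section{Oblivious Simulation of EROW Programs}\label{sec:erow}

We now prove Theorem~\ref{thm:erow}, taking $n=N$. We cut the program into blocks of at most $t$ steps and write each block as a link circuit.

\subsection{Pointer Programs}

Each register is a data vector. A register that holds a processor name is also carried as a link. The data copy is used for comparisons and for output, and supplies the input link of the next block.

Processors that do not read must still fetch from distinct places. We therefore give the vectors after step $j$ of the block length $L_j=(t-j+1)N$, where the coordinates $x\ge N$ are dummies. In step $j+1$, coordinate $x\in[L_{j+1}]$ fetches its own state through the inclusion of $[L_{j+1}]$ in $[L_j]$. It then fetches a second state through the link
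\[
P(x)=\begin{cases}\text{the processor named by $x$}&\text{if $x<N$ and $x$ reads,}\\ L_{j+1}+x&\text{if $x<N$ and $x$ does not read,}\\ x&\text{if $x\ge N$.}\end{cases}
\]
The three cases have disjoint ranges and reads are exclusive, so $P$ is an injection into $[L_j]$. It is obtained by selects from the registers and from fixed input links. A step thus has constant depth. By Theorem~\ref{thm:link}, a block is a round of size $2^{O(t)}N$. This proves part (ii).

\subsection{General Programs}

When names are computed by arithmetic, we add a \emph{cast} gate that turns a data vector $X$ into a link. Its child shares its frame. A cast node with target $\gamma$ must replace $\widehat X[i]$ by $\pi_\gamma(\widehat X[i])$ in constant depth.

Let $M$ be the least power of two with $M\ge L_0$. For each position $i$ of each cast node, draw a secret uniform $r_i\in[M]$. By sorting, build a separate table $U_i$ with
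\[
U_i[(p+r_i)\bmod M]=\pi_\gamma(p)\qquad(p\in[M]),
\]
taking $\pi_\gamma(p)=0$ outside its domain. The tables do not depend on the input, so they are built while the leaves are encoded. The cast is then an open read of $U_i[(\widehat X[i]+r_i)\bmod M]$.

The result of this read does not depend on $r_i$, so $r_i$ affects no other opened address. The new addresses are therefore uniform and independent of each other and of everything else that is opened. The proof of Theorem~\ref{thm:link} goes through, now with $2^{O(t)}N^2\log N$ work per block. Taking $t=\lceil\delta\log N\rceil$ for a small constant $\delta=\delta(\epsilon)$ proves part (i).

\section{Applications}\label{sec:app}

We complete the proof of Theorem~\ref{thm:main}.

\paragraph{Minimum spanning forest.}
Break ties by edge index, and add a heavy path on all $n$ vertices. The MSF of the input is the minimum spanning tree $T$ of the new graph, less the added edges. Theorem~\ref{thm:work} gives the bounds in (i). For (ii), apply Theorem~\ref{thm:basic} with $n_0=n$ and $\mu=m+\lceil n^{1+\epsilon}\rceil$. This takes $O(\log(2/\epsilon))$ rounds.

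\paragraph{Connected components.}
Mark the added edges in $T$ and apply Lemma~\ref{lem:blocks}(c).

\paragraph{Biconnected components.}
Keep the added edges that are in $T$. They make the graph connected, and they are bridges, so the other biconnected components do not change. The reduction of Tarjan and Vishkin~\cite{TV85} needs preorder numbers and subtree sizes in $T$. For each subtree, it also needs the least and greatest preorder number that lies in it or is reached from it by a non-tree edge. These are range queries in preorder. From these values it forms an auxiliary graph of size $O(m)$, with $O(1)$ lookups per edge, whose vertices are the edges of $T$. The connected components of that graph give the biconnected components, after one more lookup per non-tree edge. By Lemma~\ref{lem:blocks}, all of this costs $O(1)$ rounds and one more connectivity computation.

\appendix
\section*{\LARGE Appendices}

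\section{Open Circuits in the Binary-Forking Model}\label{app:fork}

In the model of~\cite{BFGS20}, asynchronous threads may fork, read, write and test-and-set. The span is the depth of the resulting tree of instructions. We let the adversary see this tree and all addresses, and choose the schedule. As in~\cite{BFGS20}, the last thread to reach a gate continues the computation.

We first clear all flags and fork one thread per input, constant and random word. A thread that has produced a value forks once for each consumer and announces the value with a test-and-set. The last thread to arrive at a gate evaluates it. Each gate needs $O(1)$ flags.

For an open read $Y[i]=X[R[i]]$, each cell of $X$ has a flag and a return slot. The producer of $X[j]$ writes its value and then applies test-and-set to flag $j$. The producer of $R[i]$ writes $i$ into return slot $R[i]$ and then applies test-and-set to flag $R[i]$. Since $R$ is injective, at most two threads meet at a flag. The second copies the value and continues as the producer of $Y[i]$.

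A final tree of flags detects termination. Each chain of instructions follows a dependence chain of the circuit. So the work grows by a constant factor, and depth $D$ becomes span $O(D+\log n)$.

The computed values do not depend on the schedule. The adversary's view is determined by the opened arrays and its own choices. A simulator can therefore sample the opened arrays first and then respond to any scheduler.

\section{Additional Building Blocks}\label{app:blocks}

\paragraph{Sorting, scans and send-receive.}
The AKS network~\cite{AKS83} sorts with $O(N\log N)$ comparators in depth $O(\log N)$. Segmented scans have circuits of size $O(N)$ and depth $O(\log N)$. Send-receive is a constant number of sorts and scans; see~\cite{RS21}. None of these opens anything. This gives Lemma~\ref{lem:blocks}(a).

\paragraph{Random permutations.}
Let $q=\lceil\log\log n\rceil$. Give each element of $[N]$ a key of $q$ random digits, each of $\lceil2\log(nN)\rceil$ bits. Except with probability $n^{-\Omega(q)}$, the keys are distinct and no $q$ of them share a first digit. Sort by the first digit. Then sort by the whole key within consecutive windows of length $2q$, and again within the windows shifted by $q$. Each run of equal first digits lies inside one of these windows, so the array is now sorted by key. The resulting permutation is thus negligibly far from uniform. The window sorts cost $Nq^{O(1)}$ work and $q^{O(1)}$ depth.

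\paragraph{Range maxima.}
A query on one position is a lookup. For a query $[l,r]$ with $l<r$, let $j$ be the highest bit in which $l$ and $r$ differ. The range is a suffix of one aligned block of length $2^j$, followed by a prefix of the next. Sort the two half-queries into the array, just before $l$ and just after $r$, as neutral elements. For all $j$ in parallel, run prefix and suffix maximum scans on the merged array, with the aligned blocks of length $2^j$ as segments. Each half-query selects the one result it needs, and a sort reunites the halves. The $O(\log N)$ scans take $O(N\log N)$ work in total. This proves Lemma~\ref{lem:blocks}(b).

\paragraph{Rooting a tree.}
We rank the Euler tour as in~\cite{RS21}. Build its successor function by sorting and send-receive. Splice in the fillers to obtain a single cycle $\sigma$ of length exactly $2N$. For a secret random permutation $\pi$, compute $\pi\sigma\pi^{-1}$ and move the entries accordingly. This is a uniformly random cyclic permutation, whatever $\sigma$ was. Pointer doubling finds the distance from each entry to the start of the tour in $O(\log N)$ steps, and opens only powers of $\pi\sigma\pi^{-1}$. After sorting by rank, lookups and prefix sums give parents, depths, preorder numbers and subtree sizes.

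\paragraph{Heaviest edges on paths.}
The lowest common ancestor $z$ of two vertices is given by a range minimum of depths along the tour. So it suffices to handle a path from a vertex $u$ up to an ancestor $z$.

We use the path decomposition of Sleator and Tarjan~\cite{ST83}. Each inner vertex is joined by a \emph{solid} edge to one child with the largest subtree. Let $\lambda(v)\le\log N$ be the number of non-solid edges above $v$; it is a prefix sum along the tour. Sorting the vertices by $\lambda$ and then by preorder makes each solid path contiguous. Let $a(v)$ be the edge from $v$ to its parent, with weight $-\infty$ at the root. A segmented scan finds the heaviest edge $p(v)$ among the $a(v')$, where $v'$ runs from the top of the solid path of $v$ down to $v$.

For $j\le\lambda(u)$, let $u_j$ be the lowest ancestor of $u$, possibly $u$ itself, with $\lambda(u_j)=j$. The answer to the query is the heaviest of the edges $p(u_j)$ with $\lambda(z)<j\le\lambda(u)$ and the edges on the solid path from $z$ down to $u_{\lambda(z)}$. The latter is a range query.

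It remains to find the $u_j$. Count every visit of the tour to a vertex, up to and including its first visit to $u$. Then $u_j$ is the last vertex visited that has $\lambda=j$. So we sort each query into the tour just after the first visit to $u$. For all $j$ in parallel, a scan propagates the last pair $(v,p(v))$ with $\lambda(v)=j$. Each query reduces its $O(\log N)$ results to $O(1)$ words before any further sorting. The total work is $O(N\log N)$.

\paragraph{Labeling components.}
Give each marked edge its depth as weight, and each unmarked edge weight $-\infty$. Query the path from each vertex to the root. If the heaviest edge is marked, its lower end is the label. Otherwise the root is the label. This completes the proof of Lemma~\ref{lem:blocks}(c).

\begin{thebibliography}{BFGS20}
\bibitem[ACN$^+$20]{ACN20} G. Asharov, T.-H. H. Chan, K. Nayak, R. Pass, L. Ren, and E. Shi. Bucket oblivious sort: An extremely simple oblivious sort. In \emph{SOSA}, 2020.
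\bibitem[AKL$^+$22]{AKL22} G. Asharov, I. Komargodski, W.-K. Lin, E. Peserico, and E. Shi. Optimal oblivious parallel RAM. In \emph{SODA}, 2022.
\bibitem[AKS83]{AKS83} M. Ajtai, J. Koml\'os, and E. Szemer\'edi. An $O(n\log n)$ sorting network. In \emph{STOC}, 1983.
\bibitem[ASS$^+$18]{ASS18} A. Andoni, Z. Song, C. Stein, Z. Wang, and P. Zhong. Parallel graph connectivity in log diameter rounds. In \emph{FOCS}, 2018.
\bibitem[BFGS20]{BFGS20} G. E. Blelloch, J. T. Fineman, Y. Gu, and Y. Sun. Optimal parallel algorithms in the binary-forking model. In \emph{SPAA}, 2020.
\bibitem[CCS17]{CCS17} T.-H. H. Chan, K.-M. Chung, and E. Shi. On the depth of oblivious parallel RAM. In \emph{ASIACRYPT}, 2017.
\bibitem[CHL01]{CHL01} K. W. Chong, Y. Han, and T. W. Lam. Concurrent threads and optimal parallel minimum spanning trees algorithm. \emph{J. ACM}, 48(2), 2001.
\bibitem[CKT96]{CKT96} R. Cole, P. N. Klein, and R. E. Tarjan. Finding minimum spanning forests in logarithmic time and linear work using random sampling. In \emph{SPAA}, 1996.
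\bibitem[DKR94]{DKR94} M. Dietzfelbinger, M. Kuty{\l}owski, and R. Reischuk. Exact lower time bounds for computing Boolean functions on CREW PRAMs. \emph{J. Comput. Syst. Sci.}, 48(2), 1994.
\bibitem[DR00]{DR00} P. W. Dymond and W. L. Ruzzo. Parallel RAMs with owned global memory and deterministic context-free language recognition. \emph{J. ACM}, 47(1), 2000.
\bibitem[GO96]{GO96} O. Goldreich and R. Ostrovsky. Software protection and simulation on oblivious RAMs. \emph{J. ACM}, 43(3), 1996.
\bibitem[GS14]{GS14} M. T. Goodrich and J. A. Simons. Data-oblivious graph algorithms in outsourced external memory. In \emph{COCOA}, 2014.
\bibitem[IK02]{IK02} Y. Ishai and E. Kushilevitz. Perfect constant-round secure computation via perfect randomizing polynomials. In \emph{ICALP}, 2002.
\bibitem[Kil88]{Kil88} J. Kilian. Founding cryptography on oblivious transfer. In \emph{STOC}, 1988.
\bibitem[KKT95]{KKT95} D. R. Karger, P. N. Klein, and R. E. Tarjan. A randomized linear-time algorithm to find minimum spanning trees. \emph{J. ACM}, 42(2), 1995.
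\bibitem[PR02]{PR02} S. Pettie and V. Ramachandran. A randomized time-work optimal parallel algorithm for finding a minimum spanning forest. \emph{SIAM J. Comput.}, 31(6), 2002.
\bibitem[RS21]{RS21} V. Ramachandran and E. Shi. Data oblivious algorithms for multicores. In \emph{SPAA}, 2021. arXiv:2008.00332.
\bibitem[ST83]{ST83} D. D. Sleator and R. E. Tarjan. A data structure for dynamic trees. \emph{J. Comput. Syst. Sci.}, 26(3), 1983.
\bibitem[TV85]{TV85} R. E. Tarjan and U. Vishkin. An efficient parallel biconnectivity algorithm. \emph{SIAM J. Comput.}, 14(4), 1985.
\end{thebibliography}

\end{document}
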